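# Minmax Formula for Total Variation Denoising: A Short Proof via a Cycle of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee showed that each fitted value $\hat\theta_i$ of univariate total variation denoising (TVD) equals both a minmax $U$ and a maxmin $L$ of corrected local averages over nested intervals. The existing proofs extract a dual vector or flow from the optimality conditions and then run two separate level set arguments. We give a half-page proof with no dual variables and one level set argument. Raising the fit slightly on an interval gives $U\le\hat\theta_i$, a change of sign gives $\hat\theta_i\le L$, and intersecting two intervals gives $L\le U$. We also give a short, independent proof of the accompanying pointwise error bound for Minmax Trend Filtering.

**MSC2020 subject classifications:** 62G05, 62G08.

**Keywords and phrases:** Total Variation Denoising, Fused Lasso, Minmax Formula, Pointwise Bounds.

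## 1. Introduction

### 1.1. Nonparametric Regression and Total Variation Denoising

A basic task in nonparametric regression is to recover a signal $\theta^*\in\mathbb R^n$ from data $y=\theta^*+\epsilon$ when its smoothness changes from place to place. A standard tool for this is total variation denoising [7, 5]. For $\lambda\ge0$, the TVD estimator $\hat\theta^{(\lambda)}$ is the minimizer of the strictly convex, coercive function

$$
F(\theta)=\frac12\sum_{u=1}^n(y_u-\theta_u)^2+\lambda\,TV(\theta),\qquad TV(\theta)=\sum_{u=1}^{n-1}|\theta_{u+1}-\theta_u|.
$$

The penalty couples all the coordinates, so this definition says little about any single fitted value.

### 1.2. Main result for total variation denoising

The subject of this article is the following formula of Chatterjee [1, Theorem 1.1].

**Theorem 1.1 (Pointwise formula).** *Let $y\in\mathbb R^n$, $\lambda\ge0$ and $i\in[n]$. With $I$ and $J$ ranging over the intervals of $[n]$ that contain $i$,*

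$$
\max_{J}\ \min_{I\subseteq J}\Big[\bar y_I+C_{I,J}\frac{2\lambda}{|I|}\Big]
=\hat\theta^{(\lambda)}_i
=\min_{J}\ \max_{I\subseteq J}\Big[\bar y_I-C_{I,J}\frac{2\lambda}{|I|}\Big].\tag{1}
$$

*Here $\bar y_I$ is the average of $y$ over $I$, and $C_{I,J}$ is given below.*

**Definition 1.2** ([1, Definition 1.2]). For intervals $I\subseteq J=[j_1:j_2]$, the constant $C_{I,J}$ is read from the following table. The columns record which endpoints of $J$ belong to $I$.

| | neither | only $j_1$ | only $j_2$ | both |
|---|:-:|:-:|:-:|:-:|
| $j_1>1,\ j_2<n$ | $1$ | $0$ | $0$ | $-1$ |
| $j_1=1,\ j_2<n$ | $1$ | $1/2$ | $0$ | $-1/2$ |
| $j_1>1,\ j_2=n$ | $1$ | $0$ | $1/2$ | $-1/2$ |
| $j_1=1,\ j_2=n$ | $1$ | $1/2$ | $1/2$ | $0$ |

### 1.3. Connection with earlier proofs

Write $L$ and $U$ for the left and right sides of (1). The simplest earlier proof we know of is due to Chatterjee and Ghoshal [2], who treat all finite graphs and recognize $2C_{I,J}$ as a signed boundary count. Like [1], they first express averages of the fit through dual variables. They then prove $\hat\theta_i\le U$ using a superlevel set inside each $J$, and $\hat\theta_i\ge U$ using a sublevel set. Each direction has its own estimate of the dual variables.

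Our observation is that the first direction never has to be proved. The second direction and its mirror image give $U\le\hat\theta_i\le L$, while $L\le U$ holds for a counting reason that has nothing to do with the estimator. The inequality $L\le U$ is already in [1, Section 3], where it serves to define other estimators and is not used to prove (1).

The contributions of this article are as follows.

1. **A short proof of the pointwise formula.** We prove Theorem 1.1 by closing the cycle $U\le\hat\theta_i\le L\le U$. Optimality is used once, in a comparison of two values of $F$, and no outside result is invoked.
2. **A short proof of the pointwise error bound.** We also reprove the main statistical result of [1], its Theorem 5.1. This part is not needed for Theorem 1.1.

### 1.4. Notation

We write $[n]=\{1,\dots,n\}$. An interval is a nonempty set $[s:t]=\{s,\dots,t\}\subseteq[n]$. Its set of *neighbors* is

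$$N([s:t])=\{s-1,\,t+1\}\cap[n].$$

The indicator vector of $I$ is $\mathbf 1_I$, and $x_I$ is the restriction of a vector $x$ to $I$.

### 1.5. Outline

Section 2 contains the whole proof of Theorem 1.1. Section 3 states the error bound, which is proved in Appendices A and B. Section 4 compares our argument with earlier work and credits its ingredients.

## 2. The minmax/maxmin representation for TVD

**Proof of Theorem 1.1.** Write $\theta=\hat\theta^{(\lambda)}$. All intervals below contain $i$.

**1. The constants count neighbors.** For $I=[s:t]\subseteq J=[j_1:j_2]$,

$$
2C_{I,J}=|N(I)\cap J|-|N(I)\setminus J|.\tag{2}
$$

Indeed, the left end of $I$ contributes $+1$ to the right side if $s>j_1$, contributes $-1$ if $s=j_1>1$, and contributes $0$ if $s=1$. The right end behaves symmetrically, and the two contributions add up to twice the entry in the table.

**2. Raising the fit gives $U\le\theta_i$.** Let $J$ be the largest interval containing $i$ on which $\theta\le\theta_i$. Then $\theta_v>\theta_i$ for every $v\in N(J)$.

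Take any $I\subseteq J$ and add a small $\delta>0$ to the entries of $\theta$ in $I$. The only terms of $TV$ that change are the terms $|\theta_u-\theta_v|$ joining a neighbor $v\in N(I)$ to the adjacent point $u\in I$.

- If $v\in J$, the term grows by at most $\delta$.
- If $v\notin J$, then $v\in N(J)$, so $\theta_v>\theta_i\ge\theta_u$ and the term drops by $\delta$.

By (2), the change in $TV$ is at most $2\delta C_{I,J}$. Since $\theta$ minimizes $F$, and $\theta_u\le\theta_i$ on $I$,

$$
0\le\frac{F(\theta+\delta\mathbf 1_I)-F(\theta)}{\delta|I|}
\le\theta_i-\bar y_I+\frac\delta2+C_{I,J}\frac{2\lambda}{|I|}.
$$

Letting $\delta\downarrow0$ gives $\bar y_I-2\lambda C_{I,J}/|I|\le\theta_i$ for every $I\subseteq J$. Hence $U\le\theta_i$.

**3. Changing signs gives $\theta_i\le L$.** For the data $-y$, the fit is $-\theta$ and the minmax is $-L$. Step 2 therefore gives $-L\le-\theta_i$.

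**4. Intersecting gives $L\le U$.** Now let $J$ attain the outer minimum in $U$, let $K$ attain the outer maximum in $L$, and put $I=J\cap K$. No neighbor of $I$ lies in both $J$ and $K$, so (2) gives $C_{I,J}+C_{I,K}\le0$. Hence

$$
L\le\bar y_I+C_{I,K}\frac{2\lambda}{|I|}\le\bar y_I-C_{I,J}\frac{2\lambda}{|I|}\le U.
$$

Altogether $U\le\theta_i\le L\le U$, which proves (1). $\qquad\blacksquare$

### 2.1. Local Geometry of the Fit

The same cycle recovers the optimal intervals described in [1, Section 2.1]. Let $J^\star$ and $K^\star$ be the largest intervals containing $i$ on which $\theta\le\theta_i$ and $\theta\ge\theta_i$, respectively. Then $I^\star=J^\star\cap K^\star$ is the constant block of the fit containing $i$. Step 2 for $-y$, the count in Step 4, and Step 2 for $y$ give in turn

$$
\theta_i\le\bar y_{I^\star}+C_{I^\star,K^\star}\frac{2\lambda}{|I^\star|}
\le\bar y_{I^\star}-C_{I^\star,J^\star}\frac{2\lambda}{|I^\star|}\le\theta_i .
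$$

So the minmax is attained at $(J^\star,I^\star)$ and the maxmin at $(K^\star,I^\star)$.

## 3. Pointwise Error Bound for Minmax Trend Filtering

We recall the setting of [1, Sections 4 and 5]. The noise variables $\epsilon_1,\dots,\epsilon_n$ are independent, with $\mathbb E e^{t\epsilon_u}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. Fix an integer $r\ge0$, and let $P_I$ be the orthogonal projection of $\mathbb R^I$ onto the polynomials of degree at most $r$ restricted to $I$. For each $i$, let $\mathcal I_i$ be a nonempty family of intervals containing $i$ that is closed under intersection. In this section $I$ and $J$ range over $\mathcal I_i$.

A *Minmax Trend Filtering* (MTF) estimator is any vector $\hat\theta^{(r,\lambda)}$ such that, for all $i$,

$$
\max_J\min_{I\subseteq J}\Big[(P_Iy_I)_i+\frac{2\lambda C_{I,J}}{|I|}\Big]
\le\hat\theta^{(r,\lambda)}_i\le
\min_J\max_{I\subseteq J}\Big[(P_Iy_I)_i-\frac{2\lambda C_{I,J}}{|I|}\Big].\tag{3}
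$$

Such vectors exist, because Step 4 applies unchanged with $(P_Iy_I)_i$ in place of $\bar y_I$.

### 3.1. Local bias and variance terms

Let $Bias_+(i,J)$ and $Bias_-(i,J)$ be the maximum and the minimum of $(P_I\theta^*_I)_i-\theta^*_i$ over $I\subseteq J$. For $J=[j_1:j_2]$, put $d(i,J)=\min\{i-j_1+1,\ j_2-i+1\}$ and

$$
SD(i,J,\lambda)=C_r\sigma\sqrt{\log n}\left(\frac{\mathbf 1(i\notin\{1,n\})}{\sqrt{d(i,J)}}+\frac1{\sqrt{|J|}}\right)+\frac{C_r\sigma^2\log n}{\lambda}+\frac{2\lambda}{|J|}.
$$

### 3.2. The simultaneous bound

**Theorem 3.1** ([1, Theorem 5.1]). *For every $c>1$ there is a constant $C_r$, depending only on $r$ and $c$, such that with probability at least $1-n^{-c}$, for all $i\in[n]$ and all $\lambda>0$,*

$$
\max_J\big(Bias_-(i,J)-SD(i,J,\lambda)\big)\le\hat\theta^{(r,\lambda)}_i-\theta_i^*\le\min_J\big(Bias_+(i,J)+SD(i,J,\lambda)\big).
$$

By Theorem 1.1, the case $r=0$ with all intervals allowed is a bound for TVD.

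## 4. Discussion

### 4.1. Relation to Previous Work

The table compares the proofs of Theorem 1.1 in [1, Appendix A], in [2] (as laid out in its Section 1.1.4), and in Section 2 above.

| | [1] | [2] | This article |
|---|---|---|---|
| Use of optimality | dual vector from subgradients | flow from optimality conditions | $F(\theta+\delta\mathbf 1_I)\ge F(\theta)$ |
| Averaging identity for the fit | needed | needed | not needed |
| Superlevel set inside each $J$ | needed | needed | not needed |
| Boundary estimates involving the fit | two, each by cases | two | one |

The only step added in exchange is Step 4, which uses neither the fit nor its optimality.

Our contribution is the way the argument is assembled. Its ingredients have the following sources.

- **The signed count.** Identity (2) is due to Chatterjee and Ghoshal [2, equation (1.5)], whose constant is twice the one used here.
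- **The sublevel interval, the sign change and the intersection.** The interval $J$ of Step 2 is the "maximal valley" of [1], and Step 3 is also used there. Step 4 is the argument of [1, Proposition 3.1], with the case analysis of [1, Lemma 3.1] replaced by one line. Intersection and sign symmetry also appear in [9, Appendix A.10], in showing that two Brownian limit functionals agree almost surely.
- **Shifting the fit on a set.** This device is classical. Step 2 carries out an instance of the directional derivative computation of Dümbgen and Kovac [3, equation (3)]. Zhang [8, Lemma A.2] shifts the fit on subsets of a level set to obtain error bounds in two dimensions.
- **The overall pattern.** Finding a good choice for each player and then using maxmin $\le$ minmax is the usual way to verify a saddle point. The prototype for formulas like (1) is the minmax formula of isotonic regression [6, Theorem 1.4.4].

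For Theorem 3.1 we keep the bias and noise decomposition of [1]. The main saving is in the bound on the diagonal of $P_I$. In [1, Appendix C] this bound is obtained through Gram–Schmidt orthogonalization, Schur complements, convergence of moment matrices and Legendre polynomials. Appendix B uses only Lagrange interpolation at well separated nodes, a standard device for comparing norms of polynomials.

### 4.2. Some Further Aspects

- **Graphs.** The same proof gives the squared loss formula on any finite graph [2, Theorem 1.1]. Replace intervals by connected vertex sets, and let (2) count the edges leaving $I$, with sign $+$ or $-$ according to whether they end in $J$. In Step 2, take $J$ to be the component of $i$ in $\{u:\theta_u\le\theta_i\}$. In Step 4, take $I$ to be the component of $i$ in $J\cap K$, so that no edge leaving $I$ ends in both sets.
- **Other losses.** The cycle applies to every minimizer and so forces uniqueness. It therefore does not, as it stands, recover the results of [4, 2] for losses with several minimizers, such as quantile loss.

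## Appendix A: Proof of Theorem 3.1

The claim is vacuous for $n=1$, so let $n\ge2$. Let $M$ be the maximum of $\sqrt{|I|}\,|(P_I\epsilon_I)_i|$ over all intervals $I$ and all $i\in I$. There are at most $n^3$ such pairs.

Row $i$ of $P_I$ has squared norm $(P_I)_{ii}$, which is at most $A_r/|I|$ by Lemma B.1. Each $\sqrt{|I|}\,(P_I\epsilon_I)_i$ is thus sub-Gaussian with variance proxy $A_r\sigma^2$. With $C_r=2(c+4)A_r$, the Chernoff and union bounds give

$$
\mathbb P\big(M^2>C_r\sigma^2\log n\big)\le 2n^3\,n^{-(c+4)}\le n^{-c}.
$$

We work on the complementary event. For all $i\in I\subseteq J$ and $\lambda>0$, we claim that

$$
\frac{M}{\sqrt{|I|}}-\frac{2\lambda C_{I,J}}{|I|}\le SD(i,J,\lambda).\tag{4}
$$

- If $I=J$, the left side is at most $M/\sqrt{|J|}+2\lambda/|J|$.
- If $C_{I,J}>0$, then $2C_{I,J}\ge1$, and the left side is at most $\max_x(Mx-\lambda x^2)=M^2/(4\lambda)$.
- Otherwise $I\ne J$ and $C_{I,J}\le0$. Then $I$ has a neighbor in $J$, and by (2) it has a second neighbor outside $J$. So $C_{I,J}=0$, $i\notin\{1,n\}$, and $I$ contains an endpoint of $J$. The left side is thus at most $M/\sqrt{d(i,J)}$.

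Since $C_r\ge1$, each case gives (4). Substituting $y=\theta^*+\epsilon$ and using (4), we obtain for all $I\subseteq J$ in $\mathcal I_i$

$$
(P_Iy_I)_i-\frac{2\lambda C_{I,J}}{|I|}\le\theta_i^*+Bias_+(i,J)+SD(i,J,\lambda),
$$

$$
(P_Iy_I)_i+\frac{2\lambda C_{I,J}}{|I|}\ge\theta_i^*+Bias_-(i,J)-SD(i,J,\lambda).
$$

Inserting these two bounds into (3) proves the theorem. $\qquad\blacksquare$

## Appendix B: A Bound for Discrete Polynomials

**Lemma B.1.** *For every interval $I$ and every $i\in I$, we have $(P_I)_{ii}\le A_r/|I|$, where $A_r=(2r+2)^{2r+2}$.*

**Proof.** By translation, take $I=[m]$. If $m\le r$, the claim follows from $(P_I)_{ii}\le1$. Otherwise put $h=\lfloor m/(r+1)\rfloor\ge1$, so that $m/h\le2r+2$.

The progressions $\{a,a+h,\dots,a+rh\}$, $a\in[h]$, are disjoint subsets of $[m]$. For each of them, a Lagrange basis polynomial evaluated at $i$ is a product of $r$ ratios, each of modulus at most $m/h$. By interpolation and Cauchy–Schwarz, every polynomial $p$ of degree at most $r$ satisfies

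$$
p(i)^2\le(r+1)(m/h)^{2r}\sum_{k=0}^rp(a+kh)^2 .
$$

Averaging over $a\in[h]$ gives

$$
p(i)^2\le\frac{(r+1)(m/h)^{2r+1}}{m}\sum_{u=1}^mp(u)^2\le\frac{A_r}{m}\sum_{u=1}^mp(u)^2 .
$$

Choose $p$ whose values on $[m]$ form column $i$ of $P_I$. Then $p(i)=\sum_up(u)^2=(P_I)_{ii}$, and the claim follows. $\qquad\blacksquare$
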